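# Memory and Nonlinearity in High Dimensions: A Distribution-Free Gaussian Law for Stochastic Approximation With Constant Stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonlinear stochastic approximation (SA) with Markovian data when the constant stepsize is of order $1/d$. This is the scale at which a $d$-dimensional generalized linear model is fitted in $O(d)$ steps. Both the bias and the fluctuations can then be of order one, so expansions around the target do not apply. We prove that, for updates of bounded rank, the iterate is nevertheless asymptotically Gaussian, with mean and covariance given by closed deterministic equations. The features need only a norm bound and bounded directional sixth moments, and no model is assumed for the labels.

For regularized convex losses the result is uniform in time and determines the stationary bias in Euclidean norm. For nonconvex models it holds on finite horizons under a weak-memory condition. To our knowledge it is new even for i.i.d. data. For autoregressive covariates the steady-state equations reduce to two scalar equations. They reveal a nonvanishing bias that the known first-order formula misses and that Richardson–Romberg extrapolation enlarges.

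## 1 Introduction

The SA recursion $\theta_{k+1}=\theta_k+\alpha g(\theta_k,x_k)$ seeks the root $\theta^*$ of $\bar g(\theta)=\mathbb E_{x\sim\pi}g(\theta,x)$, where $\pi$ is the stationary law of the data. With a constant stepsize, the iterates settle into a distribution whose mean generally differs from $\theta^*$. For nonlinear updates and Markovian data, Huo, Zhang, Chen and Xie [1] proved that
$$\mathbb E\theta_\infty-\theta^*=\alpha(b_{\rm m}+b_{\rm n}+b_{\rm c})+O\big((\alpha\tau_\alpha)^{3/2}\big),\tag{1.1}$$
where $\tau_\alpha$ is a mixing time. The three vectors come from memory, nonlinearity and their interaction. They left open the question of refining the dependence on dimension.

Dimension matters in their main application, the generalized linear model (GLM), where
$$g(\theta,x)=(y-\sigma(w^\top\theta))w-\lambda\theta .$$
Standardized covariates have $\|w\|^2\asymp d$, so the Lipschitz constant of $g$ is of order $d$. The stepsize condition of [1] then forces $\alpha=O(d^{-2})$. The recursion, however, remains stable up to $\alpha\asymp1/d$, where it forgets its initialization in $O(d)$ steps.

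Exact results at this larger stepsize come from the literature on high-dimensional stochastic gradient descent (SGD) [9–13]. That work assumes independent samples. For nonlinear models it also uses Gaussian, Gaussian-mixture or product covariates, or assumes that finitely many statistics satisfy closed equations. A general Markov chain has none of this structure.

**Our contributions.** We determine the law of the iterates at $\alpha\asymp1/d$ without these assumptions.

- The iterate is close to a Gaussian whose mean and covariance solve an explicit ODE (Theorem 4.1). As a result, predictions are Gaussian and learning curves are deterministic in the limit (Corollary 4.2).
- For regularized convex losses, the ODE has a unique equilibrium, which gives the stationary law and its bias (Theorem 4.3). The stepsize only has to make each update a contraction. Neither $\alpha d$ nor its product with the mixing time needs to be small.
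- For autoregressive GLMs we obtain two scalar equations (Theorem 4.4). They give an example in which the leading term of (1.1) tends to zero with $d$ but the bias does not (Proposition 4.5).

**Related work.** Section 5 reviews the literature. The recent Gaussian approximations for constant-stepsize SA [6–8] are centered at $\theta^*$ and linearize there. Proposition 4.5 shows that this centering can be wrong in our regime.

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. The law of $Y$ is $\mathcal L(Y)$. For $\phi\in C^3$ and probability measures $\nu_1,\nu_2$, put
$$[\phi]=\max_{1\le i\le3}\sup_\theta\|\nabla^i\phi(\theta)\|,\qquad \mathsf d(\nu_1,\nu_2)=\sup_{[\phi]\le1}\Big|\int\phi\,d\nu_1-\int\phi\,d\nu_2\Big|.$$
This distance bounds the Euclidean distance between the means, and it is at most the Wasserstein-2 distance $\mathcal W_2$.

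The letter $c$ denotes an absolute constant. The letter $s$ denotes a constant that depends only on the parameters $K,L,q,\lambda,T$ introduced below. Both may change from line to line.

## 2 Problem Setup and Preliminaries

Let $W(x)\in\mathbb R^{d\times q}$ and $\psi(a,x)\in\mathbb R^q$ be measurable, where $a\in\mathbb R^q$ and $q$ is fixed. With $W_k=W(x_k)$ and $\lambda\ge0$, consider
$$\theta_{k+1}=\theta_k+\alpha\big(W_k\,\psi(W_k^\top\theta_k,x_k)-\lambda\theta_k\big).\tag{2.1}$$
A GLM has $q=1$. Taking $W=I_q\otimes w$ gives multiclass regression, or SGD on the first layer of a network of width $q$. Fix $K\ge1$ and $L>0$.

**Assumption 1 (Mixing).** $(x_k)_{k\in\mathbb Z}$ is a stationary ergodic Markov chain on a Borel space, with kernel $P$ and marginal $\pi$. The integer $\tau\ge0$ satisfies
$$\int\|P^{\tau+1}(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx)\le\alpha^3 .$$

The uniform ergodicity assumed in [1] gives $\tau=O(\log(1/\alpha))$. For i.i.d. data, $\tau=0$.

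**Assumption 2 (Scaling and Moments).** For all $x$ and all $v\in\mathbb R^d$,
$$\alpha d\le K,\qquad \|W(x)\|\le K\sqrt d,\qquad \|W_0^\top v\|_6\le K\|v\|.$$
The initial point is independent of the data and has law $\mathcal N(m_0,C_0)$, where $\|m_0\|\le K$ and $\|C_0\|\le K\alpha$. We allow $C_0=0$.

The moment condition holds for subgaussian laws, isotropic log-concave laws and mixtures of these. It permits dependent coordinates and an arbitrary relation between features and labels. It excludes one-hot features $\sqrt d\,e_i$. For those, each prediction follows a one-dimensional recursion with stepsize $\alpha d$ and need not be nearly Gaussian.

**Assumption 3 (Smoothness).** The map $\psi(\cdot,x)$ is $C^3$ and $L$-Lipschitz. It and its first three derivatives are bounded by $K$, uniformly in $x$.

Our equations involve a block length $B\ge1$, which plays no role in the algorithm.

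**Assumption 4 (Stability).** One of the following holds.

- **(a) Convex loss.** For every $x$, $-\psi(\cdot,x)$ is the gradient of a convex function, and $\alpha L\|W(x)\|^2\le2(1-\alpha\lambda)$.
- **(b) Weak memory.** With probability at least $1-\alpha^3$,
$$\max_{0\le i<B}\ \alpha L\sum_{0\le j<B,\ j\ne i}\|W_i^\top W_j\|\le\tfrac12 .$$

Case (a) covers logistic, softmax and pseudo-Huber regression, and allows consecutive features to be strongly correlated. Case (b) requires no convexity or gradient structure. It is vacuous when $B=1$, which is our choice for i.i.d. data.

## 3 Analytical Challenges and Techniques

Two effects that are small in fixed dimension become large when $\alpha\asymp1/d$.

The first is memory. Sample $j$ changes the prediction at time $i$ by $\alpha W_i^\top W_j\psi$. This is of order one for correlated features, so it must be retained to all orders.

The second is fluctuation. The vector $\theta_k-\mathbb E\theta_k$ can have norm of order one. The nonlinearity is therefore evaluated far from any fixed expansion point.

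**Our approaches.** We keep the memory exactly within blocks of length $B$ and decouple different blocks. This leaves a Markov chain in $\mathbb R^d$ with a nonlinear drift $f$ and a state-dependent noise matrix $S$.

The main observation is that $f$ is almost affine, and $S$ almost constant, under any Gaussian with covariance of norm $O(1/d)$. Both $\nabla^2f$ and $\nabla S$ are built from tensors $\mathbb E[\gamma\,w^{\otimes3}]$ with a bounded random scalar $\gamma$. If $|\gamma|\le1$ and $w'$ is an independent copy of $w$, then
$$\big\|\mathbb E[\gamma\,w^{\otimes3}]\big\|_F^2\le\mathbb E|w^\top w'|^3=O(d^{3/2}).$$
Two applications of the Gaussian Poincaré inequality show that the nonaffine part of $f$ has mean square $O(d^{-2}d^{3/2})$. An operator-norm bound on $\nabla^2f$ would give only $O(1)$.

A Gaussian law therefore stays nearly Gaussian over one block. We sum these errors using dimension-free derivative bounds for the block chain.

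## 4 Main Results

### 4.1 Gaussian Approximation

Given $\theta$ and a block $x_0,\dots,x_{B-1}$, define recursively
$$a_i=W_i^\top\theta+\alpha\sum_{j<i}W_i^\top W_j\,\psi(a_j,x_j),\qquad G(\theta)=\sum_{i<B}W_i\,\psi(a_i,x_i).\tag{4.1}$$
In case (b), set $G=0$ on the exceptional event. For $Z\sim\mathcal N(m,C)$ independent of the block, let
$$F=\tfrac1B\mathbb E\,G(Z),\qquad H=\tfrac1B\mathbb E\,\nabla G(Z),\qquad \Sigma=\tfrac1B\mathbb E[G(Z)G(Z)^\top].\tag{4.2}$$
These are functions of $(m,C)$. Given the block, each is a Gaussian integral in $qB$ variables. The effective equations are
$$\dot m=F-\lambda m,\qquad \dot C=HC+CH^\top-2\lambda C+\alpha\Sigma .\tag{4.3}$$

**Theorem 4.1 (Gaussian Approximation).** *There is an absolute constant $c\ge1$ with the following property. Let Assumptions 1–4 hold, fix $T<\infty$, and put*
$$\varepsilon=\tau/\sqrt B+B^c\alpha^{1/4}.$$
*If $\varepsilon$ is below a constant depending only on $K,L,q,\lambda,T$, then (4.3) has a unique solution $(m_t,C_t)$ starting from $(m_0,C_0)$, and*
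$$\sup_{k\le T/\alpha}\mathsf d\big(\mathcal L(\theta_k),\mathcal N(m_{\alpha k},C_{\alpha k})\big)\le s\varepsilon .\tag{4.4}$$
*Under Assumption 4(a) with $\lambda>0$, the statement also holds with $T=\infty$.*

For i.i.d. data, $B=1$ gives error $O(\alpha^{1/4})$. In general, $B\asymp\alpha^{-1/(8c)}$ gives $\varepsilon=O((1+\tau)\alpha^{1/(16c)})$. The mixing time may thus grow like a small power of $d$.

### 4.2 Central Limit Theorem and Concentration

**Corollary 4.2.** *In the setting of Theorem 4.1, let $(m,C)=(m_{\alpha k},C_{\alpha k})$ and $Z\sim\mathcal N(m,C)$.*

1. *Let $v$ be an independent random test vector with $\|v^\top e\|_3\le K$ for all unit vectors $e$. Then*
$$\mathbb E_v\,\mathsf d\big(\mathcal L(v^\top\theta_k\mid v),\,\mathcal N(v^\top m,v^\top Cv)\big)\le s\varepsilon .$$
2. *If $[\phi]\le1$, then $\mathbb E|\phi(\theta_k)-\mathbb E\phi(Z)|\le s\sqrt\varepsilon$.*

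Part 1 says that the prediction is nearly Gaussian at most test points. Part 2 applies, after rescaling, to the test risk of any loss with three bounded derivatives.

### 4.3 Bias Characterization

**Theorem 4.3 (Steady State and Bias).** *In the setting of Theorem 4.1, suppose that Assumption 4(a) holds and $\lambda>0$. Then $(x_k,\theta_k)$ has a unique stationary law, and the equations*
$$F(m,C)=\lambda m,\qquad HC+CH^\top+\alpha\Sigma=2\lambda C\tag{4.5}$$
*have exactly one solution $(m_\infty,C_\infty)$ with $C_\infty\succeq0$. The Gaussian laws given by (4.3) converge to it in $\mathcal W_2$ at rate $e^{-\lambda t}$. The stationary iterate satisfies*
$$\mathsf d\big(\mathcal L(\theta_\infty),\mathcal N(m_\infty,C_\infty)\big)\le s\varepsilon .$$
*In particular, the bias equals $m_\infty-\theta^*$ up to $s\varepsilon$ in Euclidean norm. Corollary 4.2 also holds at $k=\infty$.*

For i.i.d. data and $q=1$, let $a=w^\top m+(w^\top Cw)^{1/2}\xi$, where $\xi$ is an independent standard normal. Then
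$$F=\mathbb E[\psi(a,x)w],\qquad H=\mathbb E[\psi'(a,x)ww^\top],\qquad \Sigma=\mathbb E[\psi(a,x)^2ww^\top].$$
Thus $m_\infty$ minimizes the regularized loss after Gaussian smoothing, and the amount of smoothing is determined self-consistently. With Markovian data, the memory sum in (4.1) also changes the mean field.

A formal expansion, which the proofs do not use, relates (4.5) to (1.1). One iteration of the memory sum gives the lagged correlations that define $b_{\rm m}$. Averaging over $Z$ gives $\frac12\bar g''C$, in which the equal-time part of $\Sigma$ produces $b_{\rm n}$ and the lagged part produces $b_{\rm c}$.

### 4.4 Implications for Learning GLM

Fix $|\rho|<1$. Let $w_{k+1}=\rho w_k+\sqrt{1-\rho^2}\,z_{k+1}$ be stationary, with i.i.d. $z_k\sim\mathcal N(0,I_d)$. For a unit vector $v$, put $b_k=v^\top w_k$. Given the covariates, the labels are independent and $y_k\sim{\rm Bernoulli}(p(b_k))$, where $p$ is any fixed measurable function.

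Let $\sigma:\mathbb R\to(0,1)$ be nondecreasing and $C^3$ with bounded derivatives, and let $\sigma'\le L$. Take
$$\psi(a,x)=y-\sigma(a),\qquad \lambda>0,\qquad \alpha=\eta/d,\qquad 0<\eta L<2.$$
We set $W_k=w_k$, except that $W_k=0$ on the exponentially rare event $\|w_k\|^2>(1+\delta)d$. Here $\delta>0$ is fixed with $(1+\delta)\eta L<2$.

Let $(\zeta_k)$ be a copy of $(b_k)$ that is independent of the data. For $\mu\in\mathbb R$ and $\varsigma\ge0$, consider the stationary scalar process
$$a_k=\mu b_k+\varsigma\zeta_k+\eta\sum_{j\ge1}\rho^j\psi_{k-j},\qquad\psi_k=y_k-\sigma(a_k).\tag{4.6}$$

**Theorem 4.4 (Autoregressive GLM).** *The process (4.6) is uniquely defined, and the equations*
$$\lambda\mu=\mathbb E[\psi_0b_0],\qquad 2\lambda(\mu^2+\varsigma^2)=\mathbb E[2a_0\psi_0+\eta\psi_0^2]\tag{4.7}$$
*have a unique solution, for which $\varsigma>0$. As $d\to\infty$, we have $\|\mathbb E\theta_\infty-\mu v\|\to0$, and $\|\theta_\infty-\mu v\|\to\varsigma$ in probability.*

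**Proposition 4.5 (A Purely Compound Bias).** *Suppose that $\mathbb E[y_0b_0]=0$, so that $\|\theta^*\|\to0$. If $\rho=0$, then $\mu=0$. In general, as $\eta\to0$,*
$$\mu=-\eta^2\,\frac{\sigma''(0)}{\lambda+\sigma'(0)}\,\frac{\rho^3}{1-\rho^3}\sum_{j\ge1}\rho^j\,\mathbb E[b_0y_0y_{-j}]+o(\eta^2).\tag{4.8}$$
*The coefficient of $\eta^2$ is nonzero for all small $\rho\ne0$ when*
$$\sigma(a)=\frac1{1+e^{-a-1}},\qquad p(b)=\tfrac12+\tfrac18\big(\cos b+\sin b-\tfrac12e^{3/2}\sin2b\big).$$

The leading term of (1.1) does not detect this bias. Ignoring the truncation, $\bar g''(0)=0$, so $b_{\rm n}=b_{\rm c}=0$. The vector $b_{\rm m}$ is a dimension-free multiple of $\mathbb E[y_0b_0^3]\,v$. Hence the leading term is $O(1/d)$, whereas the norm of the bias converges to $|\mu|>0$.

### 4.5 Algorithmic Implications

By the ergodic theorem, the Polyak–Ruppert average converges to $\mathbb E\theta_\infty$. Theorem 4.3 therefore identifies what averaged SA estimates in high dimensions.

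Richardson–Romberg extrapolation need not improve this estimate. In the example of Proposition 4.5, it replaces $\mu(\eta)$ by
$$2\mu(\eta)-\mu(2\eta)=-(2+o(1))\,\mu(\eta).$$
For small $\eta$, this doubles the size of the bias.

## 5 Related Work

**SA with constant stepsizes.** Bias expansions are known for i.i.d. SGD [2], Markovian linear SA [3] and Markovian nonlinear SA [1, 4]; see also [5]. Quantitative steady-state Gaussian approximations appear in [6–8]. These works describe small fluctuations around $\theta^*$. They do not require the low-rank form (2.1), which is what lets us treat fluctuations of order one.

**High-dimensional SGD.** Deterministic limits go back to work such as that of Saad and Solla [9]. Ben Arous, Gheissari and Jagannath [10] give a general theory for summary statistics that satisfy closed equations. Gaussian covariates and Gaussian mixtures are treated in [11, 12]. Universality over product laws, under a delocalization condition, is proved in [13], and non-Gaussian least squares is studied in [14].

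For dependent samples, Heskes and Coolen [15] gave a statistical-physics analysis of two-layer networks. Cornacchia, Mikulincer and Mossel [16] showed that random-walk data can help SGD with a temporal-difference loss.

**Methods.** Closing moment equations with a Gaussian ansatz is the classical heuristic of statistical linearization [17]. A related Gaussian assumption is made for long adaptive filters [18]. Gaussian flows of this kind, and their Wasserstein contraction, appear in variational inference [19]. Our contribution is to identify the closure for Markovian SA and prove that it is asymptotically exact.

The proof uses independent blocks [20], weak-error telescoping [21], and an iterated Poincaré inequality in the spirit of [22]. Third moments of $w^\top w'$ are studied for a different purpose in [23].

## 6 Conclusion

At stepsizes of order $1/d$, memory and nonlinearity affect SA at leading order, and equations (4.3) and (4.5) describe their joint effect.

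Our results have three limitations. We assume that $\psi$ is bounded, which excludes least squares and the unclipped SoftPlus example of [1]. We have not optimized the error exponent. The central limit theorem concerns typical test vectors, so inference for a prescribed coordinate remains open.

## Appendix A. Additional Notations

Put $h=\alpha B$ and $r=1-\alpha\lambda$. Smallness of $\varepsilon$ ensures $h\le1$, $\lambda h\le1/2$ and $B\ge2\tau+1$. In particular, $r^{2B}\le1-\lambda h$.

The *contractive case* means Assumption 4(a) with $\lambda>0$ and $T=\infty$. Otherwise, all statements concern the finite horizon $T$.

We write $X\lesssim Y$ for $X\le sB^cY$. **A constant written as $s$ never depends on $B$.** This distinction matters in Lemma B.2 and in every use of Grönwall's inequality.

A block is *regular* if we are in case (a), or if it satisfies the inequality in case (b). Its feature matrix is $\mathsf W=[W_0,\dots,W_{B-1}]$. For $Y$ independent of the block and $2\le p\le6$, Assumption 2 and Minkowski's inequality give
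$$\alpha\|\mathsf W\|^2\lesssim1,\qquad\|\mathsf W^\top Y\|_p^2\le BK^2\|Y\|_p^2 .\tag{A.1}$$

## Appendix B. Proof of Pilot Results

### B.1 The Block Map

Take $n\le B$ consecutive entries of a regular block. Relabel them $0,\dots,n-1$, and let $\mathsf W$ be their feature matrix. For $\varrho\in\{r,1\}$ and $u\in\mathbb R^{qn}$, define
$$a_i=\varrho^iu_i+\alpha\sum_{j<i}\varrho^{i-1-j}W_i^\top W_j\psi(a_j,x_j),\qquad\Psi^\varrho_i(u)=\varrho^{n-1-i}\psi(a_i,x_i),$$
and put
$$\Theta^\varrho(\theta)=\varrho^n\theta+\alpha\mathsf W\Psi^\varrho(\mathsf W^\top\theta).$$
Then $\Theta^r$ is $n$ steps of (2.1). For $n=B$, we have $\Theta^1(\theta)=\theta+\alpha G(\theta)$.

**Lemma B.1.**

1. *The norms of $\Psi^\varrho$ and its first three derivatives are $\lesssim1$.*
2. *$\|\Psi^r(u)-\Psi^1(u)\|\lesssim\alpha(1+\|u\|)$.*
3. *There is a constant $\kappa$ such that, with $e=\theta-\theta'$,*
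$$\|\Theta^\varrho(\theta)-\Theta^\varrho(\theta')\|^2\le\varrho^{2n}\|e\|^2+\kappa\alpha\|\mathsf W^\top e\|^2 .\tag{B.1}$$
*In case (a), $\kappa=0$. In both cases, $\kappa\le s$ and $\kappa\alpha\|\mathsf W\|^2\le s$.*

*Proof.* Write the recursion as $a=R^\varrho u+M^\varrho\psi(a)$, where $R^\varrho$ is diagonal and $M^\varrho$ is strictly block lower triangular, with $\|M^\varrho\|\lesssim1$. Let $D$ be block diagonal, with each $D_i$ an average of Jacobians of $\psi(\cdot,x_i)$. We claim that
$$\|(I-M^\varrho D)^{-1}\|\lesssim1 .$$

In case (b), the Schur test gives $\|M^\varrho D\|\le1/2$, so the inverse has norm at most 2.

In case (a), $D_i$ is symmetric with spectrum in $[-L,0]$. Hence $A_i=\varrho I+\alpha W_iD_iW_i^\top$ has norm at most $\varrho$. The solution of $z=v+M^\varrho Dz$ is
$$z_i=v_i+W_i^\top\xi_i,\qquad \xi_0=0,\qquad \xi_{i+1}=A_i\xi_i+\alpha W_iD_iv_i .$$
For $i>j$, the $(i,j)$ block of the inverse is therefore $\alpha W_i^\top A_{i-1}\cdots A_{j+1}W_jD_j$, which has norm at most $s$. This proves the claim.

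The first derivative of $a$ is $(I-M^\varrho D)^{-1}R^\varrho$. Each higher derivative is $(I-M^\varrho D)^{-1}M^\varrho$ applied to products of derivatives of $\psi$ and lower derivatives of $a$. This proves part 1.

For part 2, subtract the two recursions to get
$$(I-M^1D)(a^r-a^1)=(R^r-I)u+(M^r-M^1)\psi(a^r).$$
The right side has norm $\lesssim\alpha(1+\|u\|)$, and $|r^{n-1-i}-1|\lesssim\alpha$.

In case (a), part 3 follows from $\|A_i\|\le\varrho$. In case (b), let $e_i$ be the difference of the two trajectories. Then
$$\|e_{i+1}\|^2\le\varrho^2\|e_i\|^2+\alpha(2L+L^2K^3)\|W_i^\top e_i\|^2 .$$
The bound on the inverse gives $\sum_i\|W_i^\top e_i\|^2\le4\|\mathsf W^\top e\|^2$. Hence (B.1) holds with $\kappa=4(2L+L^2K^3)$. The Schur test also gives $\alpha\|\mathsf W\|^2\le K^3+1/(2L)$. ∎

On an irregular block we set $\Psi^\varrho=0$. Parts 1 and 2 and inequality (B.1) remain true.

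### B.2 Decoupling the Blocks

Let $\Theta_0,\Theta_1,\dots$ be independent copies of the full-block map $\Theta^r$, independent of $\theta_0$. Define $\vartheta_0=\theta_0$ and $\vartheta_{n+1}=\Theta_n(\vartheta_n)$. Let $Q$ be the transition operator of this chain.

**Lemma B.2.** *There is a coupling with $\mathbb E\|\the _{nB}-\vartheta_n\|\le s(\tau/\sqrt B+\sqrt\alpha)$, where $\the_{nB}$ denotes the iterate $\theta_{nB}$.*

*Proof.* We construct a sequence $\tilde x$ block by block, using fresh auxiliary randomness at each stage.

Given the past before time $nB$, the variable $x_{nB+\tau}$ has law $P^{\tau+1}(x_{nB-1},\cdot)$. Couple it maximally with a variable $\tilde x_{nB+\tau}$ whose conditional law is $\pi$. Generate the preceding $\tau$ entries of $\tilde x$ with the time-reversed kernel. If the two variables agree, copy $x$ for the rest of the block. Otherwise, continue $\tilde x$ independently with kernel $P$.

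Each new block has the stationary law and is independent of the past. Its last $B-\tau$ entries agree with those of $x$ with probability at least $1-\alpha^3$.

Run (2.1) on $\tilde x$ from $\theta_0$, and call the result $\tilde\theta$. Each step multiplies the iterate by $r$ and adds a vector of norm at most $s\sqrt\alpha$. Hence, surely,
$$\|\theta_k-\tilde\theta_k\|\le s\alpha^{-1/2}.\tag{B.2}$$

Put $e_n=\theta_{nB}-\tilde\theta_{nB}$ and $v_n=\mathbb E\|e_n\|^2$. After the first $\tau$ steps of block $n$, the difference is $r^\tau e_n+\Delta_n$, where
$$\|\Delta_n\|\le s\tau\sqrt\alpha,\qquad|e_n^\top\Delta_n|\le K\alpha\sum_{j=nB}^{nB+\tau-1}\big(\|W_j^\top e_n\|+\|\tilde W_j^\top e_n\|\big).$$
Independence gives $\mathbb E\|\tilde W_j^\top e_n\|\le K\sqrt{v_n}$.

For the other term we may assume $n,\tau\ge1$. Let $e^-=r^\tau(\theta_{nB-\tau}-\tilde\theta_{nB-\tau})$, so that $\|e_n-e^-\|\le s\tau\sqrt\alpha$. Since $B\ge2\tau+1$, the vector $e^-$ depends only on $(x_i)_{i<nB-\tau}$ and on independent randomness. For $j\ge nB$, the law of $(e^-,x_j)$ is therefore within $\alpha^3$ of the product of its marginals in total variation. Using (B.2),
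$$\mathbb E\|W_j^\top e_n\|\le K\,\mathbb E\|e^-\|+s\alpha^2+s\tau\le s(\sqrt{v_n}+\tau).$$

If the coupling succeeds and the new block is regular, apply (B.1) to its last $B-\tau$ steps. The extra term in (B.1) is at most $2\kappa\alpha\|\tilde{\mathsf W}^\top e_n\|^2+s\|\Delta_n\|^2$. The complementary event has probability at most $2\alpha^3$, and there we use (B.2). We obtain
$$v_{n+1}\le(1-\lambda h+2\kappa K^2h)v_n+s\alpha\tau\sqrt{v_n}+s\alpha\tau^2+s\alpha^2 .$$

Choose $\delta=\lambda/2$ in the contractive case, and $\delta=1$ otherwise. The square-root term is at most $\delta hv_n+s\alpha\tau^2$. Since $v_0=0$, Grönwall's inequality gives $v_n\le s(\tau^2+\alpha)/B$.

Finally, drive $\vartheta$ by the blocks of $\tilde x$. Then $\vartheta_n=\tilde\theta_{nB}$ unless an irregular block has occurred. This can happen only in case (b), where $T<\infty$, and it has probability at most $s\alpha^2$. The difference is always at most $s\alpha^{-1/2}$, which completes the proof. ∎

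### B.3 Dimension-Free Smoothness

Let $\nu=\lambda/4$ in the contractive case, and $\nu=0$ otherwise.

**Lemma B.3.** $[Q^n\phi]\lesssim e^{-\nu nh}[\phi]$.

*Proof.* Let $J_n^{(1)},J_n^{(2)},J_n^{(3)}$ be the first three derivatives of $\vartheta_n$ with respect to its starting point, along a fixed unit vector. Each satisfies a recursion
$$Y_{n+1}=\nabla\Theta_n(\vartheta_n)Y_n+\alpha\mathsf Wz_n,$$
where $\mathsf W$ belongs to block $n$ and is independent of $Y_n$. By Lemma B.1, the forcing terms satisfy
$$z_n^{(1)}=0,\qquad\|z_n^{(2)}\|\lesssim\|\mathsf W^\top J_n^{(1)}\|^2,\qquad\|z_n^{(3)}\|\lesssim\|\mathsf W^\top J_n^{(1)}\|^3+\|\mathsf W^\top J_n^{(1)}\|\,\|\mathsf W^\top J_n^{(2)}\| .$$

We also have $\|\mathsf W^\top\nabla\Theta_nY_n\|\lesssim\|\mathsf W^\top Y_n\|$, because $\alpha\|\mathsf W\|^2\lesssim1$. Choose $\delta=\lambda/(2K^2)$ in the contractive case, and $\delta=1$ otherwise. Expanding the square and using (B.1) and Young's inequality,
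$$\|Y_{n+1}\|^2\le r^{2B}\|Y_n\|^2+(\kappa+\delta)\alpha\|\mathsf W^\top Y_n\|^2+sB^c\alpha\|z_n\|^2 .$$
Taking $L^{p/2}$ norms and applying (A.1) gives, for $2\le p\le6$,
$$\|Y_{n+1}\|_p^2\le\big(1-\lambda h+(\kappa+\delta)K^2h\big)\|Y_n\|_p^2+sB^ch\|z_n\|_p^2 .$$
The first coefficient is at most $e^{-2\nu h}$ in the contractive case, and at most $e^{sh}$ otherwise.

Apply this to the three derivatives in turn, with $p=6,3,2$. At the second and third stages, Hölder's inequality and (A.1) give $\|z_n\|_p\lesssim e^{-2\nu nh}$. Hence
$$\|J_n^{(1)}\|_6+\|J_n^{(2)}\|_3+\|J_n^{(3)}\|_2\lesssim e^{-\nu nh}.$$

For fixed $n$ these derivatives are uniformly bounded, so we may differentiate under the expectation. The third directional derivative of $Q^n\phi$ is
$$\mathbb E\big[\nabla^3\phi[J^{(1)}_n,J^{(1)}_n,J^{(1)}_n]+3\nabla^2\phi[J^{(1)}_n,J^{(2)}_n]+\nabla\phi[J^{(3)}_n]\big].$$
It obeys the claimed bound by Hölder's inequality, and so do the first two derivatives. Polarization converts these directional bounds into operator-norm bounds. ∎

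### B.4 The Generator and Its Linearization

Define $f(\theta)=B^{-1}\mathbb EG(\theta)$ and $S(\theta)=B^{-1}\mathbb E[G(\theta)G(\theta)^\top]$, and let
$$\mathcal Gu(\theta)=\nabla u(\theta)^\top(f(\theta)-\lambda\theta)+\tfrac\alpha2\operatorname{tr}\big(\nabla^2u(\theta)S(\theta)\big).$$
Testing against unit vectors and using Lemma B.1 and (A.1) gives
$$\|f\|\le K^2,\qquad\|\nabla f\|+\|S\|\lesssim1,\qquad\nabla f+\nabla f^\top\preceq\kappa K^2I .\tag{B.3}$$
The last bound holds because (B.1) with $\varrho=1$ implies $2v^\top\nabla G\,v\le\kappa\|\mathsf W^\top v\|^2$.

**Lemma B.4.** *If $[u]\le1$, then*
$$|Qu(\theta)-u(\theta)-h\mathcal Gu(\theta)|\lesssim\alpha^{3/2}(1+\|\theta\|)^3,$$
$$|\mathcal Gu(\theta)-\mathcal Gu(\theta')|\lesssim(1+\|\theta\|)\|\theta-\theta'\| .$$

*Proof.* By Lemma B.1,
$$\Theta^r(\theta)=\theta-\lambda h\theta+\alpha G(\theta)+R,\qquad\mathbb E\|R\|\lesssim\alpha^{3/2}(1+\|\theta\|),$$
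and $\|\alpha G\|\lesssim\sqrt\alpha$. Remove $R$ using the Lipschitz bound on $u$, and then expand $u$ to second order. The second-order terms containing $\lambda h\theta$, and the third-order remainder, obey the first claimed bound.

For the second bound, use (B.3), the estimate $\alpha\operatorname{tr}S\le\alpha d\|S\|\lesssim1$, and the nuclear-norm estimate
$$\alpha\|S(\theta)-S(\theta')\|_*\lesssim\mathbb E\big[\alpha\|\mathsf W\|^2\,\|\mathsf W^\top(\theta-\theta')\|\big]\lesssim\|\theta-\theta'\|.\qquad∎$$

**Lemma B.5.** *If $Z\sim\mathcal N(m,C)$ and $\|C\|\lesssim\alpha$, then*
$$\mathbb E\|f(Z)-F-H(Z-m)\|+\alpha\,\mathbb E\|S(Z)-\Sigma\|_*\lesssim\alpha^{1/4}.$$

*Proof.* Let $\omega_1,\dots,\omega_{qB}$ be the columns of $\mathsf W$. At any fixed $\theta$, both $\nabla^2f$ and $\nabla S$ are sums of $(qB)^3$ tensors
$$\mathbb E[\gamma\,\omega_i\otimes\omega_j\otimes\omega_l].$$
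Here $\gamma$ is $B^{-1}\partial_j\partial_l\Psi^1_i$ or $B^{-1}\partial_l(\Psi^1_i\Psi^1_j)$, so $|\gamma|\lesssim1$.

Use primes for an independent block. The squared Frobenius norm of such a tensor is
$$\mathbb E\big[\gamma\gamma'(\omega_i^\top\omega_i')(\omega_j^\top\omega_j')(\omega_l^\top\omega_l')\big].$$
Conditioning on the primed block gives $\|\omega_i^\top\omega_i'\|_3\le K^2\sqrt d$. By Hölder's inequality,
$$\|\nabla^2f\|_F^2+\|\nabla S\|_F^2\lesssim d^{3/2}.$$

The Gaussian Poincaré inequality states that $\operatorname{Var}\varphi(Z)\le\|C\|\,\mathbb E\|\nabla\varphi(Z)\|^2$. The map $z\mapsto f(z)-F-H(z-m)$ and its Jacobian both have mean zero under the law of $Z$. Applying the inequality twice, entry by entry, gives
$$\mathbb E\|f(Z)-F-H(Z-m)\|^2\lesssim\alpha^2d^{3/2}\lesssim\alpha^{1/2}.$$
A single application, together with $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$, gives
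$$\alpha^2\,\mathbb E\|S(Z)-\Sigma\|_*^2\lesssim\alpha^3d^{5/2}\lesssim\alpha^{1/2}.\qquad∎$$

## Appendix C. Proof of Theorem 4.1

**Step 1: Solving the effective equations.** For fixed $d$, the functions $f$, $\nabla f$ and $S$ are bounded and have two bounded derivatives. By Gaussian interpolation, $F$, $H$ and $\Sigma$ are bounded and Lipschitz in $(m,C)$ for $C\succeq0$. Extend them to symmetric $C$ by evaluating at its positive part. Then (4.3) has a unique global solution.

Let $U_{t,t'}$ be the propagator of $H_t-\lambda I$. We have
$$C_t=U_{t,0}C_0U_{t,0}^\top+\alpha\int_0^tU_{t,t'}\Sigma_{t'}U_{t,t'}^\top\,dt'\succeq0 .$$
By (B.3), $\|U_{t,t'}\|^2\le e^{(\kappa K^2-2\lambda)(t-t')}$ and $\|F\|\le K^2$. Throughout the horizon, therefore,
$$\|m_t\|\le s,\qquad\|C_t\|\lesssim\alpha,\qquad\operatorname{tr}C_t\lesssim1 .\tag{C.1}$$

The law $\mathcal N(m_t,C_t)$ is that of the linear diffusion
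$$dZ_t=\big(F_t+H_t(Z_t-m_t)-\lambda Z_t\big)dt+(\alpha\Sigma_t)^{1/2}d\beta_t,\qquad Z_0\sim\mathcal N(m_0,C_0),$$
where $\beta$ is a Brownian motion. From (B.3) and (C.1), we have $\|Z_t\|_3\lesssim1$. We also have $\|Z_t-Z_{t'}\|_2\lesssim\sqrt h$ whenever $|t-t'|\le h$.

**Step 2: The error over one block.** By Lemma B.5, the generator of $Z$ agrees with $\mathcal G$ in expectation, up to an error $\lesssim\alpha^{1/4}[u]$. Itô's formula gives
$$\Big|\mathbb Eu(Z_{t+h})-\mathbb Eu(Z_t)-\int_t^{t+h}\mathbb E\,\mathcal Gu(Z_{t'})\,dt'\Big|\lesssim h\alpha^{1/4}[u].$$
The second bound of Lemma B.4 lets us replace $Z_{t'}$ by $Z_t$, at a cost $\lesssim h^{3/2}[u]$. The first bound then yields
$$|\mathbb Eu(Z_{t+h})-\mathbb E\,Qu(Z_t)|\lesssim h\alpha^{1/4}[u].\tag{C.2}$$

**Step 3: Summing the errors.** Let $[\phi]\le1$ and $u_j=Q^{n-1-j}\phi$. By (C.2) and Lemma B.3,
$$|\mathbb E\phi(\vartheta_n)-\mathbb E\phi(Z_{nh})|\le\sum_{j<n}\big|\mathbb E\,Qu_j(Z_{jh})-\mathbb Eu_j(Z_{(j+1)h})\big|\lesssim\alpha^{1/4}h\sum_{j<n}e^{-\nu jh}\lesssim\alpha^{1/4}.$$
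Together with Lemma B.2, this proves (4.4) for $k=nB$.

For $nB\le k<(n+1)B$, the bound $\|\theta_k\|\le\|\theta_0\|+s\alpha^{-1/2}$ gives $\mathbb E\|\theta_k-\theta_{nB}\|\lesssim\sqrt\alpha$. Step 1 gives $\mathbb E\|Z_{\alpha k}-Z_{nh}\|\lesssim\sqrt\alpha$. This proves (4.4) for all $k$. ∎

## Appendix D. Proof of Corollary 4.2

For part 1, the supremum defining the conditional distance can be restricted to a countable family of test functions that vanish at zero. We may therefore choose an almost maximizing function $\varphi_v$ measurably in $v$, with the sign that makes the difference of expectations nonnegative. The function $\phi(\theta)=\mathbb E_v\varphi_v(v^\top\theta)$ satisfies $[\phi]\le K^3$. Applying (4.4) to $\phi$ proves the claim.

For part 2, let $\chi(z)=\sqrt{1+z^2}-1$ and $\bar\phi=\mathbb E\phi(Z)$. The quantity $[\chi(\phi-\bar\phi)]$ is bounded by an absolute constant. Jensen's inequality, (4.4), the Poincaré inequality and (C.1) give
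$$\chi\big(\mathbb E|\phi(\theta_k)-\bar\phi|\big)\le\tfrac12\operatorname{Var}\phi(Z)+s\varepsilon\le s\varepsilon .$$
Inverting $\chi$ completes the proof. ∎

## Appendix E. Proof of Theorem 4.3

Each step of (2.1) is an $r$-contraction that sends zero to a bounded vector. Starting at time $-n$ and letting $n\to\infty$ therefore gives a limit $\theta_\infty$ that does not depend on the starting point. This defines the unique stationary law, and $\mathcal L(\theta_k)\to\mathcal L(\theta_\infty)$ in $\mathcal W_2$.

We next show that (4.3) is a contraction. Given two Gaussian initial laws, choose an optimal coupling that is jointly Gaussian. Evolve it by the analogue of (4.3) in $\mathbb R^{2d}$, with update $(G(\theta),G(\theta'))$ computed from one common block. This system has a global solution by the argument in Appendix C. Its matrix $H$ is block diagonal, so each marginal solves the original equation (4.3).

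For any $Y$ that is jointly Gaussian with $Z$, Gaussian integration by parts gives
$$\mathbb E[Y^\top f(Z)]=\mathbb E\big[Y^\top(F+H(Z-m))\big].$$
Apply this with $Y=Z_t-Z_t'$. Then
$$\frac d{dt}\mathbb E\|Y\|^2=-2\lambda\mathbb E\|Y\|^2+\frac1h\mathbb E\Big[\big\|Y+\alpha G(Z_t)-\alpha G(Z_t')\big\|^2-\|Y\|^2\Big].$$
The last expectation is nonpositive by (B.1), with $\varrho=1$ and $\kappa=0$.

The time-$t$ flow thus contracts $\mathcal W_2$ by the factor $e^{-\lambda t}$. The Gaussian laws, including degenerate ones, form a complete space under $\mathcal W_2$. Hence the flow has a unique fixed point, and this is the unique solution of (4.5).

Letting time tend to infinity in (4.4) and (C.1) gives the stationary bounds. The proof in Appendix D then applies to $\theta_\infty$. ∎

## Appendix F. Proofs for Autoregressive GLMs

In this appendix, constants may also depend on $\rho$.

### F.1 Proof of Theorem 4.4

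**Step 1: The scalar process.** Put $u_k=\mu b_k+\varsigma\zeta_k$ and $M_k=a_k-u_k$. Equation (4.6) asks for a bounded solution of
$$M_{k+1}=\rho\big(M_k+\eta y_k-\eta\sigma(u_k+M_k)\big).\tag{F.1}$$
Since $0\le\eta\sigma'\le2$, this recursion is a $|\rho|$-contraction in $M_k$. It therefore has a unique bounded two-sided solution. That solution is stationary, satisfies $|M_k|\le\eta/(1-|\rho|)$, and is continuous in $(\mu,\varsigma)$ as an element of $L^2$.

**Step 2: Reduction of (4.5).** The mutual information between $w_0$ and $w_j$ is $-\frac d2\log(1-\rho^{2j})$. By Pinsker's inequality and data processing, we may take $\tau=O(\log d)$. With $B=\lceil\log^3d\rceil$, Theorem 4.3 applies for large $d$, and $\varepsilon\to0$.

By uniqueness, the solution of (4.5) is invariant under all orthogonal maps that fix $v$. Thus
$$m_\infty=\mu_dv,\qquad C_\infty=\frac{\varsigma_d^2}{d-1}(I-vv^\top)+\gamma_dvv^\top .$$
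By (C.1), we have $|\mu_d|\le s$, $\varsigma_d\lesssim1$ and $\gamma_d\lesssim\alpha$.

Take the trace in (4.5), use Gaussian integration by parts, and telescope over the block. With $a_i$ from (4.1) evaluated at $Z$, and $\psi_i=y_i-\sigma(a_i)$, this gives
$$2\lambda\mathbb E\|Z\|^2=\frac1h\mathbb E\big[\|Z+\alpha G(Z)\|^2-\|Z\|^2\big]=\frac1B\sum_{i<B}\mathbb E\big[2a_i\psi_i+\alpha\|W_i\|^2\psi_i^2\big].\tag{F.2}$$
The mean equation reads $\lambda\mu_d=B^{-1}\sum_{i<B}\mathbb E[\psi_i\,v^\top W_i]$.

Let $Z_\perp=(I-vv^\top)Z$ and $\zeta_i=w_i^\top Z_\perp/\|Z_\perp\|$. If $Z_\perp=0$, use any unit vector orthogonal to $v$ instead. Then $\zeta$ is a copy of $b$ that is independent of $(b,y)$. Gaussian moment bounds give
$$\|W_i^\top Z-\mu_db_i-\varsigma_d\zeta_i\|_2+\|\alpha W_i^\top W_j-\eta\rho^{|i-j|}\|_2\lesssim d^{-1/2}.$$
By the contraction in (F.1), $a_i$ is within $s|\rho|^i+sB^cd^{-1/2}$ in $L^2$ of the process (4.6) with parameters $(\mu_d,\varsigma_d)$.

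The right side of (F.2) is therefore at most $s(1+\varsigma_d)$, so $\varsigma_d$ is bounded. Passing to the limit in (F.2) and in the mean equation shows that every limit point of $(\mu_d,\varsigma_d)$ solves (4.7).

**Step 3: Uniqueness.** On jointly stationary square-integrable processes, define
$$N(\psi)^2=\sum_{j\in\mathbb Z}\rho^{|j|}\mathbb E[\psi_0\psi_j].$$
This is a norm, because the Fourier transform of $\rho^{|j|}$ is bounded below by a positive constant. Given the first equation of (4.7), the second becomes
$$2\lambda\varsigma^2=2\varsigma\,\mathbb E[\zeta_0\psi_0]+\eta N(\psi)^2 .\tag{F.3}$$
Since $\psi_0\ne0$, every solution has $\varsigma>0$.

Take two solutions driven by the same $(b,y,\zeta)$. Write $\Delta$ for their differences, and $N_1,N_2$ for the norms of their processes $\psi$. The bound $0\le\eta\sigma'\le2$ gives $2\Delta a_0\Delta\psi_0+\eta(\Delta\psi_0)^2\le0$. Taking expectations,
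$$2\Delta\mu\,\mathbb E[b_0\Delta\psi_0]+2\Delta\varsigma\,\mathbb E[\zeta_0\Delta\psi_0]+\eta N(\Delta\psi)^2\le0 .$$
Substitute (4.7) and (F.3), and use $N(\Delta\psi)\ge|N_1-N_2|$. The result is
$$2\lambda\big((\Delta\mu)^2+(\Delta\varsigma)^2\big)+\eta\Big(N_1\sqrt{\varsigma_2/\varsigma_1}-N_2\sqrt{\varsigma_1/\varsigma_2}\Big)^2\le0 .$$
The solution is therefore unique, and $(\mu_d,\varsigma_d)$ converges to it.

Theorem 4.3 now gives convergence of the mean. Corollary 4.2, applied to a constant multiple of $(1+\|\theta-\mu v\|^2)^{1/2}$, gives convergence of the distance. ∎

### F.2 Proof of Proposition 4.5

The hypothesis makes $\bar g(0)$ exponentially small in $d$, and $\|\theta^*\|\le\|\bar g(0)\|/\lambda$. If $\rho=0$, Gaussian integration by parts in (4.7) gives $\lambda\mu=-\mu\,\mathbb E\sigma'(a_0)$, so $\mu=0$.

For general $\rho$, monotonicity of $\sigma$ gives
$$\mathbb E[a_0\psi_0]\le\mathbb E[a_0(y_0-\sigma(0))]=\mathbb E[M_0(y_0-\sigma(0))]=O(\eta).$$
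By (4.7), it follows that $\mu^2+\varsigma^2=O(\eta)$. Define
$$e=|\mu|+\eta,\qquad \xi_i=\varsigma\zeta_i,\qquad Y_i=\sum_{j\ge1}\rho^j\big(y_{i-j}-\sigma(\xi_{i-j})\big).$$
In every $L^p$ with $p<\infty$, we have $a_i-\xi_i=O(e)$ and $M_i=\eta Y_i+O(\eta e)$. Substituting once more into (4.6),
$$M_0=\eta Y_0-\eta^2\sum_{j\ge1}\rho^j\sigma'(\xi_{-j})Y_{-j}+O(\eta|\mu|+\eta e^2).$$

Since $\mathbb E[y_ib_0]=\rho^{|i|}\mathbb E[y_0b_0]=0$, every bounded function $\chi$ of the process $\zeta$ satisfies $\mathbb E[\chi b_0]=\mathbb E[\chi Y_ib_0]=0$. Expanding $\sigma(a_0)$ around $\xi_0$ therefore gives
$$-\lambda\mu=\mathbb E[\sigma(a_0)b_0]=\mu\,\mathbb E\sigma'(\xi_0)+\tfrac12\eta^2\,\mathbb E[\sigma''(\xi_0)Y_0^2b_0]+O(|\mu|e+e^3).$$
The remainder is $o(|\mu|)+o(\eta^2)$, and $\varsigma\to0$. Hence
$$\mu=-\frac{\eta^2\sigma''(0)}{2(\lambda+\sigma'(0))}\,\mathbb E\Big[b_0\Big(\sum_{i\ge1}\rho^i(y_{-i}-\sigma(0))\Big)^2\Big]+o(\eta^2).$$
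The diagonal terms of the square contribute nothing, because $y^2=y$. The remaining terms sum to
$$2\sum_{i\ge1}\rho^{3i}\sum_{j\ge1}\rho^j\,\mathbb E[b_0y_0y_{-j}],$$
which proves (4.8).

For the example, let $p_n$ be the coefficients of $p$ in the orthonormal Hermite basis. Mehler's formula and the three-term recurrence give
$$\mathbb E[b_0y_0y_{-j}]=(1+\rho^j)\sum_{n\ge0}\sqrt{n+1}\,p_np_{n+1}\rho^{jn}.$$
The stated function $p$ takes values in $(0,1)$ and satisfies
$$\mathbb Ep'(b_0)=0,\qquad\mathbb Ep''(b_0)=-\tfrac18e^{-1/2},\qquad\mathbb Ep'''(b_0)=\tfrac38e^{-1/2}.$$
Thus $p_1=0$ and $p_2p_3\ne0$. The sum in (4.8) equals $\sqrt3\,p_2p_3\rho^3+O(\rho^4)$. Since $\sigma''(0)\ne0$, the coefficient of $\eta^2$ is nonzero for all small $\rho\ne0$. ∎
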